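# Variance Reduction Is Impossible for Convex Finite Sums with Oracles Producing (δ, L)-Models of the Summands

Claude

*Autonomous unpublished manuscript*

**Abstract**—The minimization of a sum of $m$ convex functions is considered, where each summand has its own oracle producing a $(\delta,L)$-model in the sense of Gasnikov and Tyurin. For smooth summands, randomization reduces the number of oracle calls by a factor of up to $\sqrt m$. It is proved that for models it saves no more than an absolute constant factor. Every randomized method needs $\Omega(m\sqrt{LR^2/\varepsilon})$ calls, so the fast gradient method that calls all the oracles at every step is optimal. The minimax error is determined, up to an absolute constant, for arbitrary model parameters and arbitrary numbers of calls of the individual oracles. Matching bounds are also obtained for strongly convex problems and, up to logarithmic factors, for Lipschitz summands.

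**Keywords:** model of function, finite sum, variance reduction, lower complexity bounds, fast gradient method, secret sharing

## 1. INTRODUCTION

### 1.1. Motivation

Gasnikov and Tyurin [1] observed that the fast gradient method does not need a gradient. It is enough to receive, at a requested point $y$, a convex minorant of the objective whose error at $x$ is at most $\frac L2\|x-y\|^2+\delta$. Such a $(\delta,L)$-model extends the inexact oracle of [2] and covers composite problems, minimax problems, and superpositions. For $\delta=0$, it yields the same rate $LR^2/N^2$ as smoothness does. This suggests that the whole theory of smooth convex optimization might be carried over to models, and randomized methods are among the extensions anticipated at the end of [1]. Variational inequalities [3] and stochastic gradient methods [4] have since been treated in this way; see also [5].

Variance reduction is a natural test of this program. Suppose that the objective is the average of $m$ convex functions with $L$-Lipschitz gradients. A deterministic method needs on the order of $m\sqrt{LR^2/\varepsilon}$ gradients of summands [6]. Randomized methods [7–9] need only
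$$O\big(m\ln\ln m+\sqrt{mLR^2/\varepsilon}\big),$$
on any convex set and with any composite term. Is the same saving available when each summand comes with a $(0,L)$-model? The known algorithms rely on differences of gradients being small, which models do not guarantee. This does not exclude a different algorithm. The known randomized lower bounds do not exclude it either: those of [6] grow as $m+\sqrt m\,C(\varepsilon)$, both for smooth and for Lipschitz summands.

We prove that the answer is negative. Let $F=F_1+\dots+F_m$, where $F_i$ has a $(\delta_i,L_i)$-model and its oracle may be called $N_i$ times on average. In the high-dimensional Euclidean setting, the best error attainable by a randomized method is, up to an absolute constant,
$$\mathcal E=\sum_{i=1}^m\left(\frac{L_iR^2}{N_i^2}+R\sqrt{\frac{L_i\delta_i}{N_i}}+\delta_i\right),\tag{1}$$
and a deterministic method attains it. In particular, for an average of functions with $(0,L)$-models, the method of [1] is optimal among all randomized methods. This remains true for the usual prox-linear models of blocks of smooth convex inequalities. It also remains true if exact proximal operators of the summands are supplied, or if there are no constraints.

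The main contribution is the lower bound. Like the classical bounds [10], it uses a chain whose links must be discovered in order. For the maximum of $m$ functions, one can make each link cost $m$ calls by placing it in one randomly chosen function [11]. In an average, that function has weight only $1/m$. If the link is instead placed in many summands, sampling finds it quickly. We overcome this by distributing each link among all the summands with Shamir's secret sharing scheme [12]. Half of the shares do not determine the link, yet every wrong guess is penalized by half of the summands. The polynomial designs of [13] keep the dimension polynomial.

For unequal $N_i$, the upper bound requires a method of the sliding type [14, 15]. The recursive scheme of [16], extended to inexact oracles in [17], handles many summands, but the bound in [16, Theorem 3] contains a factor exponential in their number. We give a single-loop version for models without this factor. It combines the step of [1], the intermediate gradient method [18], and a sum of Bregman divergences with differently aged centers, which was used for primal–dual methods in [19].

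Section 2 states the problem and proves the upper bound. Section 3 proves the lower bound and can be read independently of the algorithm. Section 4 derives consequences for particular classes of problems. The Appendix removes the constraints from the hard problems and supplies an upper bound used in Section 4.

## 2. THE FAST GRADIENT METHOD WITH A SEPARATE ORACLE FOR EACH SUMMAND

Consider the problem
$$F(x)=\sum_{i=1}^mF_i(x)\to\min_{x\in Q}.\tag{2}$$
We make the following assumptions.

1. The set $Q\subseteq\mathbb R^n$ is closed and convex, and each $F_i$ is continuous and convex on $Q$.
2. A prox-function $d$ is given, which is continuously differentiable and 1-strongly convex on $Q$ in a norm $\|\cdot\|$. Its Bregman divergence is $V(x,y)=d(x)-d(y)-\langle\nabla d(y),x-y\rangle\ge\frac12\|x-y\|^2$.
3. A point $x_0\in Q$ is given, and $V(x_*,x_0)\le R^2$ for some minimizer $x_*$.

**Definition 1** ([1]). A continuous convex function $\Psi_i(\cdot,y)$ is a *$(\delta_i,L_i)$-model* of $F_i$ at $y\in Q$ if
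$$0\le F_i(x)-\Psi_i(x,y)\le\frac{L_i}2\|x-y\|^2+\delta_i\quad\forall x\in Q.\tag{3}$$

In the notation of [1], the model is $F_\delta(y)+\psi_\delta(x,y)$. Throughout, $L_i>0$ and $\delta_i\ge0$.

**Definition 2.** A *method* knows $Q$, $x_0$, and all the constants. At each step it chooses a pair $(i,y)$ with $y\in Q$, using the earlier answers and its own random bits. It then receives the whole function $\Psi_i(\cdot,y)$. Eventually it outputs a point $\hat x\in Q$. The number of its calls of the $i$th oracle is denoted by $\nu_i$.

Only oracle calls are counted. In particular, auxiliary problems composed of known models are solved exactly.

In the following algorithm, each summand has its own partition of the time interval $[0,1]$. The algorithm builds a piecewise constant function $u(s)$ and its running average
$$x(s)=\frac1s\int_0^su(s')\,ds',\qquad x(0)=x_0 .$$

**Algorithm**

**Input data:** $x_0$, integers $N_i\ge1$, and numbers $\beta_i\ge4L_i/N_i^2$.

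**Step 0:** For all $i$ and $1\le k\le N_i$, set $A_0^i:=0$, $v_0^i:=x_0$, and
$$A_k^i:=\frac{k^2}{N_i^2},\quad I_k^i:=(A^i_{k-1},A^i_k],\quad\alpha_k^i:=A_k^i-A_{k-1}^i,\quad\tau_k^i:=\min\Big\{1,\frac{\beta_i}{L_i\alpha_k^i}\Big\}.$$
Let $0=s_0<\dots<s_J=1$ be all the distinct numbers $A_k^i$.

**Step $j+1$:** For each $i$, let $k=k(i)$ be such that $(s_j,s_{j+1}]\subseteq I_k^i$. If $s_j=A_{k-1}^i$, call the $i$th oracle at
$$y_k^i:=\tau_k^iv_{k-1}^i+(1-\tau_k^i)x(s_j).$$
For $s\in(s_j,s_{j+1}]$, set
$$u(s):=\arg\min_{x\in Q}\sum_{i=1}^m\Big[\Psi_i(x,y_k^i)+\frac{\beta_i}{\alpha_k^i}V(x,v_{k-1}^i)\Big].\tag{4}$$
For each $i$ with $s_{j+1}=A_k^i$, set
$$v_k^i:=\arg\min_{x\in Q}\int_{I_k^i}V(x,u(s))\,ds.\tag{5}$$

**Output:** $\hat x:=x(1)$.

We use the standard three-point inequality (cf. [1, Lemma 1]).

**Lemma 1.** *If $\phi-\Gamma d$ is convex and $u$ minimizes $\phi$ on $Q$, then $\phi(x)\ge\phi(u)+\Gamma V(x,u)$ for all $x\in Q$.*

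**Proof.** The optimality condition gives $(\phi-\Gamma d)(x)\ge(\phi-\Gamma d)(u)-\Gamma\langle\nabla d(u),x-u\rangle$. Add $\Gamma d(x)$ to both sides. ∎

**Lemma 2.** *Fix $i$ and $k$, omit the superscript $i$, and put $x_k=x(A_k)$ and $B_k=\alpha_k/\tau_k$. Then*
$$A_kF_i(x_k)-A_{k-1}F_i(x_{k-1})\le\int_{I_k}\Big[\Psi_i(u(s),y_k)+\frac{\beta_i}{\alpha_k}V(u(s),v_{k-1})\Big]ds+B_k\delta_i.$$

**Proof.** We have $B_k=\max\{\alpha_k,L_i\alpha_k^2/\beta_i\}\le A_k$, because $L_i\alpha_k^2/\beta_i\le(2k-1)^2/(4N_i^2)$. Let $\bar u$ be the mean of $u(s)$ over $I_k$, and let $\tilde x=\tau_k\bar u+(1-\tau_k)x_{k-1}$. Then
$$A_kx_k=(A_k-B_k)x_{k-1}+B_k\tilde x,\qquad\tilde x-y_k=\tau_k(\bar u-v_{k-1}).$$
By convexity and the two inequalities in (3),
$$\begin{aligned}A_kF_i(x_k)&\le(A_k-B_k)F_i(x_{k-1})+B_k\Psi_i(\tilde x,y_k)+\frac{L_i\alpha_k\tau_k}2\|\bar u-v_{k-1}\|^2+B_k\delta_i\\&\le A_{k-1}F_i(x_{k-1})+\alpha_k\Psi_i(\bar u,y_k)+\frac{\beta_i}2\|\bar u-v_{k-1}\|^2+B_k\delta_i.\end{aligned}$$
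It remains to apply Jensen's inequality and $\frac12\|u-v\|^2\le V(u,v)$. ∎

**Theorem 1.** *Let $\beta_i=4L_i/N_i^2+R^{-1}\sqrt{L_i\delta_i/N_i}$. The algorithm calls the $i$th oracle $N_i$ times, and $F(\hat x)-F(x_*)\le4\mathcal E$.*

**Proof.** Apply Lemma 1 to (4) with $x=x_*$ and use $\Psi_i\le F_i$:
$$\sum_i\Big[\Psi_i(u(s),y_k^i)+\frac{\beta_i}{\alpha_k^i}V(u(s),v_{k-1}^i)\Big]\le F(x_*)+\sum_i\frac{\beta_i}{\alpha_k^i}\big[V(x_*,v_{k-1}^i)-V(x_*,u(s))\big].$$
Applied to (5), the same lemma gives $\int_{I_k^i}V(x_*,u(s))\,ds\ge\alpha_k^iV(x_*,v_k^i)$. Integrate the displayed inequality over $(0,1]$ and use Lemma 2. For each $i$, both sides telescope, so
$$F(\hat x)-F(x_*)\le\sum_i\Big(\beta_iR^2+\delta_i\sum_kB_k^i\Big).$$
Finally,
$$\sum_kB_k^i\le1+\frac{L_i}{\beta_i}\sum_k(\alpha_k^i)^2\le1+\frac{4L_i}{3N_i\beta_i}.$$
Thus the $i$th term is at most $4L_iR^2/N_i^2+\frac73R\sqrt{L_i\delta_i/N_i}+\delta_i$. ∎

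## 3. THE LOWER BOUND FOR RANDOMIZED METHODS

From now on, the norm is Euclidean and $V(x,y)=\frac12\|x-y\|^2$.

The solution of the hard problem encodes a sequence of $K$ secrets. A feasible point encodes a probability distribution over guesses of this sequence. The $i$th summand checks only its own share of each secret, and each check is switched off until the preceding secrets have been guessed with noticeable probability. The model simply omits the checks that are switched off.

The parameters are positive integers $K$, $D_i$, and $\ell_i\le K$, and real numbers $W>0$ and $\theta_i\in(0,1/4]$. Put
$$D=\sum_iD_i,\qquad p_i=\frac{D_i}D,\qquad w_i=Wp_i,\qquad\eta=\frac13\min_i\theta_i,$$
and let $q$ be the least prime with $q\ge8DK^2/\eta$. For summands with equal constants, it is enough to keep in mind the case $D_i=\ell_i=1$.

*Secrets and shares.* Let $\mathcal C$ be the set of polynomials of degree at most $D$ over the field $\mathbb F_q$. Fix disjoint sets $E_i\subset\mathbb F_q$ with $|E_i|=2D_i$. The $i$th *share* $\sigma_i(c)$ of $c\in\mathcal C$ is the list of its values on $E_i$, and $p_i$ is the *weight* of this share. Polynomial interpolation gives two facts.

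(S1) The shares on which two distinct polynomials differ have total weight at least $1/2$.

(S2) Any values of shares of total weight at most $1/2$ are consistent with at least $q$ polynomials.

*The feasible set.* Regard a string $a$ of at most $2DK$ field elements as the list of coefficients of a polynomial. Let $\xi(a)\in\mathbb R^{q^2}$ be the indicator vector of its graph, divided by $\sqrt q$. These vectors are nonnegative and have unit length in the standard norm $|\cdot|$. For distinct strings of equal length,
$$0\le\langle\xi(a),\xi(a')\rangle\le2DK/q\le\eta.\tag{6}$$

A point $x$ consists of blocks $x^k$ for $1\le k\le K$ and blocks $x^{ik}$ for $1\le i\le m$, $0\le k<K$, all in $\mathbb R^{q^2}$. We use the norm
$$\|x\|^2=\frac{R^2}{2K}\sum_k|x^k|^2+\frac{R^2}{2mK}\sum_{i,k}|x^{ik}|^2,\tag{7}$$
which becomes the standard one after rescaling the coordinates. For $c=(c_1,\dots,c_K)\in\mathcal C^K$, define $X(c)$ by
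$$X^k(c)=\xi(c_1,\dots,c_k),\qquad X^{ik}(c)=\xi\big(c_1,\dots,c_k,\sigma_i(c_{k+1}),\dots,\sigma_i(c_{k+\ell_i})\big).$$
Here and below, shares with indices above $K$ are omitted. Let $Q$ be the convex hull of all the $X(c)$, and fix any $x_0\in Q$. The vectors $X(c)$ are nonnegative and have norm $R$. Hence $V(x,y)\le R^2$ for all $x,y\in Q$.

*The summands.* Let
$$\varphi_i(z)=\frac1{1-2\theta_i}\begin{cases}0,&z\le\theta_i,\\(z-\theta_i)^2/(4\theta_i),&\theta_i\le z\le3\theta_i,\\z-2\theta_i,&z\ge3\theta_i.\end{cases}$$
This function is convex, and $\varphi_i(1)=1$. Its derivative is $\theta_i^{-1}$-Lipschitz and lies in $[0,1+4\theta_i]$. Therefore, for $z\in[0,1]$,
$$1-(1+4\theta_i)(1-z)\le\varphi_i(z)\le\min\Big\{z,\frac{[z-\theta_i]_+^2}{2\theta_i}\Big\}.\tag{8}$$

The problem is indexed by a hidden sequence $b\in\mathcal C^K$. Put $z_0(x)=1$, $z_k(x)=\langle X^k(b),x^k\rangle$, and $\xi_{ik}=X^{ik}(b)$. With the positive part taken coordinatewise, define
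$$h_{ik}(x)=\big\langle\xi_{ik},[\varphi_i(z_k(x))\xi_{ik}-x^{ik}]_+\big\rangle,\qquad F_i=w_ih_{i0}+\frac{w_i}{\ell_i}\sum_{k=1}^{K-1}h_{ik}.\tag{9}$$
These functions are convex and nonnegative, and they vanish at $X(b)$. Thus $x_*=X(b)$ and $F(x_*)=0$.

*The oracles.* Let $F_i^{[t]}$ be obtained from $F_i$ by deleting the terms with $k>t$. The *depth* of $y\in Q$ is
$$t(y)=\max\{k\in\{0,\dots,K\}:z_k(y)>2\eta\}.$$
The $i$th oracle returns $\Psi_i(\cdot,y)=F_i^{[t(y)]}$.

To estimate these functions, write $x\in Q$ as the expectation of $X(c)$ for a random $c\in\mathcal C^K$. Define
$$a_k=\Pr\{c_1=b_1,\dots,c_k=b_k\},$$
$$r_{ik}=\Pr\{c_1=b_1,\dots,c_{k-1}=b_{k-1},\ \sigma_i(c_k)\ne\sigma_i(b_k)\}.$$
We put $a_0=1$, and $a_k=a_K$, $r_{ik}=0$ for $k>K$.

**Lemma 3.** *For $1\le k\le K$,*
$$a_k\le z_k(x)\le a_k+\eta,\qquad\sum_ip_ir_{ik}\ge\frac{a_{k-1}-a_k}2.\tag{10}$$
*For $0\le k<K$,*
$$h_{ik}(x)\le\min\{\varphi_i(z_k(x)),\ a_k-a_{k+\ell_i}+\eta\},\tag{11}$$
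$$h_{ik}(x)\ge\varphi_i(z_k(x))-\langle\xi_{ik},x^{ik}\rangle\ge(1-\eta)\sum_{s=k+1}^{k+\ell_i}r_{is}-5\theta_i(1-a_k).\tag{12}$$

**Proof.** The two parts of (10) follow from (6) and (S1), respectively.

Coordinatewise, $x^{ik}\ge a_{k+\ell_i}\xi_{ik}$. Hence $h_{ik}\le[\varphi_i(z_k)-a_{k+\ell_i}]_+$. Together with $\varphi_i(z_k)\le z_k\le a_k+\eta$, this gives (11).

Dropping the positive part in (9) gives the first inequality in (12). The strings that define $X^{ik}(c)$ and $X^{ik}(b)$ differ with probability at least $1-a_k+\sum_{s=k+1}^{k+\ell_i}r_{is}$, since the corresponding events are disjoint. By (6),
$$\langle\xi_{ik},x^{ik}\rangle\le1-(1-\eta)\Big(1-a_k+\sum_{s=k+1}^{k+\ell_i}r_{is}\Big).$$
By (8) and (10), $\varphi_i(z_k)\ge1-(1+4\theta_i)(1-a_k)$. Subtract and use $\eta\le\theta_i$. ∎

Next we check that the truncated functions are models.

**Lemma 4.** *Let $y\in Q$ satisfy $z_k(y)\le\theta_i$ for all $k>t$; this holds, in particular, for $t=t(y)$. Then, for every $x\in Q$,*
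$$0\le F_i(x)-F_i^{[t]}(x)\le\frac{w_iK}{\ell_i\theta_iR^2}\|x-y\|^2,\tag{13}$$
$$F_i(x)-F_i^{[t]}(x)\le2K\theta_iw_i+\frac{w_i}R\sqrt{\frac{2K}{\ell_i}}\,\|x-y\|.\tag{14}$$

**Proof.** Put $\Delta_k=|z_k(x)-z_k(y)|$. By (7), $\sum_k\Delta_k^2\le2K\|x-y\|^2/R^2$. For $k>t$, we have $z_k(x)\le\theta_i+\Delta_k$. Thus (8) and (11) give $h_{ik}(x)\le\Delta_k^2/(2\theta_i)$, and (13) follows.

For (14), use the second estimate in (11). After cancellation, at most $\ell_i$ positive terms remain:
$$\sum_{t<k<K}h_{ik}(x)\le K\eta+\sum_{t<k\le\min\{t+\ell_i,K-1\}}a_k\le K\eta+\ell_i\theta_i+\sqrt{\ell_i}\Big(\sum_k\Delta_k^2\Big)^{1/2}.$$
Multiply by $w_i/\ell_i$. ∎

**Lemma 5.** *Let $\theta_i\le\ell_i/(40K)$ for all $i$. If $t(x)<K$, then $F(x)\ge W/4$.*

**Proof.** Substitute (12) into (9). If $s\le\ell_i$, then $r_{is}$ occurs in the estimate of $h_{i0}$. If $\ell_i<s\le K$, it occurs in the estimates of the $\ell_i$ functions $h_{ik}$ with $s-\ell_i\le k<s$. Consequently,
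$$F_i(x)\ge w_i\Big[(1-\eta)\sum_{s=1}^Kr_{is}-\frac{5\theta_iK}{\ell_i}\Big].$$
Summing over $i$ and using (10), we obtain $F(x)\ge\frac W2(1-\eta)(1-a_K)-\frac W8$. Since $a_K\le z_K(x)\le2\eta$ and $\eta\le1/12$, this is at least $W/4$. ∎

The main lemma says that depth $K$ is hard to reach. We prove it for more informative answers. The *extended answer* to a call $(i,y)$ consists of
$$t=t(y),\qquad b_1,\dots,b_t,\qquad\sigma_i(b_{t+1}),\dots,\sigma_i(b_{t+\ell_i}).\tag{15}$$
These data determine $F_i^{[t]}$.

**Lemma 6.** *Let $b$ be uniformly distributed on $\mathcal C^K$. If a method receiving extended answers satisfies*
$$\mathbb E\sum_ip_i\ell_i\nu_i\le K/8,\tag{16}$$
*then $t(\hat x)<K$ with probability at least $1/2$.*

**Proof.** Stop the method, with output $x_0$, before any call that would make $\sum_ip_i\ell_i\nu_i$ exceed $K/2$. By Markov's inequality, this changes the run with probability at most $1/4$. It suffices to show that the stopped method, with its random bits fixed, has $t(\hat x)=K$ with probability at most $1/4$. Since $p_i\ell_i\ge1/D$, this method selects at most $DK/2+1\le2DK$ points, including the output.

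We say that the shares listed last in (15) are *disclosed*. Call $b_k$ *open* once its disclosed shares have total weight greater than $1/2$. A call of the $i$th oracle discloses weight at most $p_i\ell_i$. The total disclosed weight is therefore at most $K/2$, and some secret is never opened. Thus $t(\hat x)=K$ implies one of the events
$$\mathcal B_k=\{\text{a point of depth at least }k\text{ is selected, and }b_k\text{ is not open when this first happens}\}.$$

Fix $k$ and all $b_s$ with $s\ne k$. Consider an auxiliary run in which the answers (15) are formed with
$$t'(y)=\max\{s<k:z_s(y)>2\eta\}$$
in place of $t(y)$. If the method is undefined on a history of this run, it halts. The real and auxiliary runs coincide up to and including the selection of the first point of depth at least $k$.

The function $t'$ does not depend on $b_k$. Hence the auxiliary answers depend on $b_k$ only through its disclosed shares, and the earlier answers determine which share is disclosed next. Conditionally on any history of the auxiliary run, $b_k$ is therefore uniform on the polynomials consistent with its disclosed shares. While $b_k$ is not open, there are at least $q$ of them by (S2).

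The history also determines the next point $y$. Fix a representation of $y$ as an expectation of $X(c)$. If $t(y)\ge k$, then (10) gives $a_k\ge a_{t(y)}>\eta$, so $\Pr\{c_k=b_k\}>\eta$. At most $1/\eta$ values of $b_k$ have this property. Thus, while $b_k$ is not open, each selected point has depth at least $k$ with conditional probability at most $1/(\eta q)$.

Summing over the selected points and over $k$, we find that the probability of $\bigcup_k\mathcal B_k$ is at most $2DK^2/(\eta q)\le1/4$. ∎

**Theorem 2.** *Let $R>0$, $L_i>0$, $\delta_i\ge0$, and $N_i\ge1$ be arbitrary. There is a finite family of problems (2) with $(\delta_i,L_i)$-models, on a common set $Q$ in dimension $O(m^3\max_iN_i^9)$, with the following property. If a randomized method satisfies $\mathbb E\nu_i\le N_i$ for all $i$ on every problem of the family, then on some problem*
$$F(\hat x)-F(x_*)\ge10^{-6}\mathcal E$$
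*with probability at least $1/2$. The set $Q$ can be taken to be a polytope or the whole space.*

**Proof.** We treat the polytope here and the whole space in the Appendix. Set
$$K=\lceil8\max_iN_i\rceil,\qquad\ell_i=\lfloor K/(8N_i)\rfloor.$$
Then $8N_i\le K/\ell_i\le16N_i$, so (16) holds for any weights $p_i$.

Given target values $\bar w_i\ge0$ with sum $\bar W>0$, take $D_i=\lfloor2m\bar w_i/\bar W\rfloor$ and $W=D\bar W/(2m)$. Summands with $D_i=0$ are set to zero and left out of the construction. Since $m\le D\le2m$,
$$w_i\le\bar w_i,\qquad W\ge\bar W/2,\qquad p_i\le2\bar w_i/\bar W.\tag{17}$$
Provided that $\theta_i\le\ell_i/(40K)$, Lemmas 5 and 6 give an error of at least $\bar W/8$ with probability at least $1/2$. This holds for random $b$, and hence for some fixed $b$.

Let $I$ be the set of indices for which the second term in (1) is at least the first, and put
$$S_1=\sum_i\frac{L_iR^2}{N_i^2},\qquad S_2=\sum_{i\in I}R\sqrt{\frac{L_i\delta_i}{N_i}},\qquad S_3=\sum_i\delta_i.$$
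Since $\mathcal E\le2S_1+S_2+S_3$, one of these sums is at least $\mathcal E/4$. We give a family for each of them.

*The sum $S_1$.* Take $\theta_i=\ell_i/(40K)$ and $\bar w_i=L_iR^2/(20480N_i^2)$. The coefficient in (13) is at most $L_i/2$, so the oracles produce $(0,L_i)$-models. The error is at least $S_1/163840$.

*The sum $S_2$.* Take $\theta_i=1/(40K^2)$. Let $\bar w_i=\frac R6\sqrt{L_i\delta_i/N_i}$ for $i\in I$ and $\bar w_i=0$ otherwise. For $i\in I$, we have $R\sqrt{L_i}\le\sqrt{\delta_i}N_i^{3/2}$, whence $w_i\le\delta_iN_i/6$. The right-hand side of (14) is thus at most
$$\frac{\delta_i}2+\sqrt{L_i\delta_i}\,\|x-y\|\le\delta_i+\frac{L_i}2\|x-y\|^2.$$
The oracles produce $(\delta_i,L_i)$-models, and the error is at least $S_2/48$.

*The sum $S_3$.* Take $Q=[-R,R]$, $x_0=0$, and $F_i(x)=\delta_i(1\pm x/R)/2$ with a common random sign. The zero function is a model at every point and reveals nothing. With probability at least $1/2$, the error is at least $S_3/2$.

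The best of the three bounds is at least $\mathcal E/655360$. In the first two families, $1/\eta\le120K^2$. Hence $q=O(mK^4)$, and the dimension is at most $(m+1)Kq^2=O(m^3K^9)$. ∎

## 4. CONSEQUENCES

Below, $T$ bounds the expected total number of calls. The method may distribute them among the oracles adaptively. The *complexity* of a class is the least $T$ that guarantees $\mathbb EF(\hat x)-F(x_*)\le\varepsilon$ in all dimensions. When the constants are equal, we write $F=\frac1m\sum_if_i$ with $f_i=mF_i$.

### 4.1. Optimality of the Fast Gradient Method

**Corollary 1.** *Let each $f_i$ have a $(0,L)$-model, and let $T\ge m$. The minimax expected error of randomized methods lies between*
$$\frac{m^2LR^2}{51840\,T^2}\qquad\text{and}\qquad\frac{8m^2LR^2}{T^2}.$$

**Proof.** The average of the models is a $(0,L)$-model of $F$. With $L$ known, $N$ steps of the fast gradient method give the error $8LR^2/(N+1)^2$ [1, Theorem 2]. Take $N=\lfloor T/m\rfloor$.

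For the lower bound, take
$$D_i=\ell_i=1,\qquad\theta_i=1/(40K).\tag{18}$$
By (13), each $f_i$ has a $(0,80WK^2/R^2)$-model. By Lemmas 5 and 6, the expected error is at least $W/8$ whenever $T\le mK/8$. Choose $K=\lceil8T/m\rceil\le9T/m$ and $W=LR^2/(80K^2)$. ∎

For smooth summands and large $T$, the error is $O(mLR^2/T^2)$ [9], which is smaller by a factor of $m$. Note also that all the summands of the hard problem have a common minimizer. Thus the interpolation assumption does not restore variance reduction.

### 4.2. Summands with Different Constants

**Corollary 2.** *For $(0,L_i)$-models, the complexity of problem (2) is*
$$\Theta\Big(m+\Big(\sum_iL_i^{1/3}\Big)^{3/2}\frac R{\sqrt\varepsilon}\Big)$$
*for both deterministic and randomized methods.*

**Proof.** Put $S=\sum_iL_i^{1/3}$. The upper bound is Theorem 1 with $N_i=\lceil2L_i^{1/3}R\sqrt{S/\varepsilon}\rceil$.

For the lower bound, put $\gamma=2(T+m)/S$ and $N_i=\gamma L_i^{1/3}$. Keep only the indices with $N_i\ge1$. Their $N_i$ have sum $\Sigma\ge2T+m$. On these indices, build the first family from the proof of Theorem 2. Here $\bar w_i=R^2N_i/(20480\gamma^3)$, so (17) gives $p_i\ell_i\le K/(4\Sigma)$. Hence (16) holds however the calls are distributed. The expected error is at least
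$$\bar W/16=\Omega\big(R^2S^3/(T+m)^2\big).$$

It remains to show that $T>m/8$. On $[-R,R]$, let one random summand be $\pm Cx$ with a random sign, and let the others vanish. Each summand is its own model. If $T\le m/8$, the method makes at most $m/4$ calls with probability at least $1/2$. Its first $m/4$ calls find the nonzero summand with probability at most $1/4$. With probability at least $1/4$, it therefore learns nothing about the sign. The expected error is at least $CR/4$, and $C$ is arbitrary. ∎

### 4.3. Prox-Linear Models and Proximal Oracles

The lower bound does not depend on an artificial choice of the model. Let
$$f_i(x)=\sum_j[g_{ij}(x)]_+,$$
where the $g_{ij}$ are convex and differentiable and $\sum_jg_{ij}$ has an $L$-Lipschitz gradient. This is the exact penalty for the $i$th block of inequalities $g_{ij}\le0$. Linearizing the $g_{ij}$ at $y$ gives a $(0,L)$-model, as for the superpositions in [1, Section 4.7].

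**Corollary 3.** *The lower bound of Corollary 1 holds for such sums, with a feasible system of inequalities, even if a call at $y\in Q$ reveals all the functions of one block in an infinitesimal neighborhood of $y$. For $m\ge16$, it holds with a smaller absolute constant if a call may also return the exact proximal point*
$$\arg\min_{x\in Q}\Big\{f_i(x)+\frac1{2\gamma}\|x-y\|^2\Big\}$$
*for any $\gamma>0$ and $y\in\mathbb R^n$.*

**Proof.** Use the parameters of Corollary 1. Let the $g_{ij}$ be the coordinates of the vectors
$$Wq^{-1/2}\big(\varphi_i(z_k(x))\xi_{ik}-x^{ik}\big),\qquad0\le k<K.$$
On $Q$, the coordinates outside the support of $\xi_{ik}$ are nonpositive, so $\sum_j[g_{ij}]_+=W\sum_kh_{ik}=f_i$. Up to an affine function, $\sum_jg_{ij}$ equals $W\sum_k\varphi_i(z_k)$. Its gradient is Lipschitz with the constant $2WK/(\theta_iR^2)=L$. For $k>t(y)$, the function $\varphi_i(z_k(\cdot))$ vanishes near $y$. Therefore (15) determines all the $g_{ij}$ near $y$, and Lemma 6 applies.

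A proximal call can be simulated with extended answers. Let $\bar t$ be the greatest depth encountered so far. Call the $i$th oracle at a point of that depth (initially, at $x_0$) to obtain $F_i^{[\bar t]}$. Compute the proximal point $p$ of $mF_i^{[\bar t]}$ and call the oracle at $p$. If $t(p)\le\bar t$, this minorant of $f_i$ is exact at $p$, so $p$ is the required point. Otherwise $\bar t$ has increased, and we repeat the computation of $p$.

The depth increases at most $K$ times in the whole run. The simulation thus uses at most $2T+K$ calls in expectation. For $m\ge16$ and $K=\lceil32T/m\rceil$, condition (16) holds. ∎

### 4.4. Strongly Convex Problems

Let $F=\frac1m\sum_if_i+\frac\mu2\|x\|^2$, where the $f_i$ have $(0,L)$-models. Restarting the method of [1] every $\lceil4\sqrt{L/\mu}\rceil$ steps halves the error each time. This requires $O(m\sqrt{L/\mu}\ln(\mu R^2/\varepsilon))$ calls. For smooth summands, the factor $m\sqrt{L/\mu}$ improves to $m+\sqrt{mL/\mu}$ [8]. For models it cannot be improved.

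**Theorem 3.** *Let $L\ge1728\mu$ and $T>0$. For every randomized method with at most $T$ calls in expectation, there is a problem of this class on which*
$$\mathbb EF(\hat x)-F(x_*)\ge\mu R^2\exp\Big(-333\,\frac Tm\sqrt{\frac\mu L}\Big).$$

**Proof.** Take $D_i=\ell_i=1$, $K=\lceil8T/m\rceil$, $\theta_i=\theta=\sqrt{3\mu/L}\le1/24$, and $\lambda=1/(1+24\theta)$. Replace the weights in (7) and (9) by geometric ones:
$$\|x\|^2=\sum_{k=1}^K\lambda^k|x^k|^2+\frac1m\sum_i\sum_{k=0}^{K-1}\lambda^k|x^{ik}|^2,\qquad f_i=L\theta\sum_{k=0}^{K-1}\lambda^kh_{ik}.$$
The estimate $h_{ik}\le\Delta_k^2/(2\theta)$ from Lemma 4 shows that the truncations are $(0,L)$-models. Lemmas 3 and 6 are unaffected. Since $\|X(c)\|^2\le2/(1-\lambda)\le1/(6\theta)$, we may take $R^2=1/(6\theta)$. Other values of $R$ are obtained by scaling.

Put $e_k=1-a_k$. By (10) and (12), $\frac1m\sum_ih_{ik}\ge\frac14(e_{k+1}-e_k)-5\theta e_k$. Summation by parts gives
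$$\frac1m\sum_if_i(x)\ge\frac{L\theta}4\lambda^{K-1}e_K+L\theta^2\sum_{k=1}^{K-1}\lambda^ke_k.$$
Linearize the quadratic term at $X(b)$, and use $z_k\ge a_k$, $\langle\xi_{ik},x^{ik}\rangle\ge a_{k+1}$, and $\lambda\ge1/2$:
$$\frac\mu2\|x\|^2-\frac\mu2\|X(b)\|^2\ge-\mu\sum_{k=1}^K(\lambda^k+\lambda^{k-1})e_k\ge-3\mu\sum_{k=1}^{K-1}\lambda^ke_k-2\mu\lambda^{K-1}e_K.$$
Because $L\theta^2=3\mu$, the sums cancel when these inequalities are added. We obtain
$$F(x)-F(X(b))\ge\frac{2\mu}{3\theta}\lambda^{K-1}e_K=4\mu R^2\lambda^{K-1}e_K.$$
Thus $x_*=X(b)$. By Lemma 6, the output has $e_K\ge1-2\eta\ge1/2$ with probability at least $1/2$. Finally, $\lambda^{K-1}\ge\exp(-192\theta T/m)$ and $192\sqrt3<333$. ∎

### 4.5. Lipschitz Summands

If the summands are also Lipschitz, randomization can be useful at low accuracy. The next result determines when.

**Theorem 4.** *Let $V(x,y)\le R^2$ on $Q$, and let the $f_i$ and their $(0,L)$-models be $G$-Lipschitz on $Q$. Suppose that $LR\le G$ and $\varepsilon\le LR^2/1440$. Then the complexity is $\Omega(M)$ and $O(M\ln^2(GR/\varepsilon))$, where*
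$$M=\min\left\{\frac{G^2R^2}{\varepsilon^2},\ \frac{\sqrt m\,GR}\varepsilon,\ m\sqrt{\frac{LR^2}\varepsilon}\right\}.$$

**Proof.** A subgradient of the model at its center is a subgradient of $f_i$, so the stochastic subgradient method [10] attains the first term. The method of [1] attains the third. The second term matters only when $m\le G^2R^2/\varepsilon^2$. It is then attained, up to logarithms, by smoothing and variance reduction as in [6]; see the Appendix.

For the lower bound, use (18) with $m'$ summands. We have
$$|h_{ik}(x)-h_{ik}(y)|\le2|x^k-y^k|+|x^{ik}-y^{ik}|,$$
where the first term is absent for $k=0$. By (7), the functions $f_i$ and their truncations are Lipschitz with the constant $5WK\sqrt{m'}/R$. Choose
$$W=18\varepsilon,\quad m'=\min\Big\{m,\Big\lfloor\Big(\frac{GR}{90\varepsilon}\Big)^2\Big\rfloor\Big\},\quad K=\Big\lfloor\min\Big\{\sqrt{\frac{LR^2}{1440\varepsilon}},\frac{GR}{90\varepsilon\sqrt{m'}}\Big\}\Big\rfloor\ge1.$$
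Then the model constant is at most $L$ and the Lipschitz constant is at most $G$.

Repeat each summand $\lfloor m/m'\rfloor$ times and fill the remaining places with zeros. This multiplies the average by at least $1/2$. If $T\le m'K/8$, the expected error is at least $W/16>\varepsilon$. It remains to note that $m'K=\Omega(M)$. ∎

Thus the deterministic method of [1] is optimal up to a constant factor as soon as $\varepsilon\le G^2/(mL)$. At every accuracy in the theorem, one of three known methods is optimal up to logarithms.

### 4.6. The Devolder–Glineur–Nesterov Oracle

Affine models are the $(\delta,L)$-oracles of [2]. The terms of (1) that contain $\delta_i$ persist even in this case.

**Corollary 4.** *For affine summands with affine $(\delta_i,L_i)$-models on a polytope, the worst-case expected error of any method with $\mathbb E\nu_i\le N_i$, where $N_i\ge1$, is*
$$\Omega\Big(\sum_i\big(R\sqrt{L_i\delta_i/N_i}+\delta_i\big)\Big).$$

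**Proof.** In the definition of $F_i$, replace $h_{ik}$ by the affine function $z_k(x)-\langle\xi_{ik},x^{ik}\rangle$. Since $a_{k+\ell_i}\le\langle\xi_{ik},x^{ik}\rangle\le a_k+\eta$, it lies between $-\eta$ and $a_k-a_{k+\ell_i}+\eta$. It vanishes at $X(b)$ and satisfies (12), because $z_k\ge\varphi_i(z_k)$. Thus Lemma 5 holds, and $\min_QF\le0$.

The truncation minus $w_iK\eta$ is a minorant of $F_i$. It satisfies (14) with $3K\theta_iw_i$ in place of $2K\theta_iw_i$. Repeat the argument for $S_2$ with all indices included and with sufficiently small $\theta_i$. The family for $S_3$ is already affine. ∎

## 5. CONCLUSIONS

For a single function, a $(0,L)$-model gives the same worst-case rate as a Lipschitz gradient. For sums this equivalence fails. The worst-case errors of the summands add up according to (1), and randomization changes the result by at most an absolute constant factor. Any variance-reduced method for models must therefore use information beyond inequality (3).

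The bounds concern oracle calls in high dimension, and the constants have not been optimized. The hard summands in Section 4.3 contain many smooth inequalities each. The proof does not cover the narrower class in which every oracle serves a single scalar smooth function.

## APPENDIX

Let $Q$ be compact and convex, let $\Pi$ be the projection onto $Q$, and let $f$ be convex and $G$-Lipschitz on $Q$. Consider the Moreau envelope
$$f^B(x)=\min_{p\in Q}\Big\{f(p)+\frac B2\|x-p\|^2\Big\},\qquad x\in\mathbb R^n,$$
and denote the minimizer by $p_f(x)$. It is standard that $f^B$ is convex with a $B$-Lipschitz gradient and that $p_f$ is nonexpansive. Also, $f^B\le f$ on $Q$. The inequality $\|x-p\|^2\ge\|x-\Pi x\|^2+\|\Pi x-p\|^2$ gives
$$\|p_f(x)-\Pi x\|\le\frac{2G}B,\qquad f^B(x)\ge f(\Pi x)-\frac{G^2}{2B}.\tag{19}$$

*Theorem 2 on the whole space.* Let $G$ be a common Lipschitz constant of the finitely many summands and models in the family. Replace $F_i$ by $F_i^B$. These functions are nonnegative and vanish at $x_*$. At $y\in\mathbb R^n$, the new oracle returns $\Psi^B$, where $\Psi$ is the old answer at $\Pi y$.

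For large $B$, (19) gives $z_k(p_\Psi(y))\le3\eta\le\theta_i$ for all $k>t(\Pi y)$, uniformly in $y$. By Lemma 4, $\Psi$ is then a $(\delta_i,L_i)$-model of $F_i$ at $p_\Psi(y)$ as well. For the family associated with $S_3$, this is immediate. Consequently,
$$0\le F_i^B(x)-\Psi^B(x)\le(F_i-\Psi)(p_\Psi(x))\le\frac{L_i}2\|p_\Psi(x)-p_\Psi(y)\|^2+\delta_i\le\frac{L_i}2\|x-y\|^2+\delta_i.$$
Thus the new oracles are valid, and each of their answers is computed from one old answer. By (19), $\sum_iF_i^B(\hat x)\ge F(\Pi\hat x)-mG^2/(2B)$. Since $1/655360>10^{-6}$, the theorem follows for large $B$. ∎

*The second upper bound in Theorem 4.* Assume that $m\le G^2R^2/\varepsilon^2$. Put
$$B=\frac{G^2}\varepsilon,\qquad\mu=\frac\varepsilon{R^2},\qquad g_i=f_i^B+\frac\mu2\|\cdot-x_0\|^2,\qquad g=\frac1m\sum_ig_i.$$
Each $g_i$ is $\mu$-strongly convex with a $2B$-Lipschitz gradient. Let $\bar x$ minimize $g$. By (19),
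$$F(\Pi x)-F(x_*)\le B\|x-\bar x\|^2+\tfrac32\varepsilon.\tag{20}$$

We apply Point-SAGA [20], with the analysis of [21], using the step $\gamma=R/(16G\sqrt m)$. Start from $x=x_0$ and $s_1=\dots=s_m=0$. At each step, draw $j$ uniformly and set
$$z=x+\gamma\Big(s_j-\frac1m\sum_is_i\Big),\qquad x^+=\operatorname{prox}_{\gamma g_j}(z),\qquad s_j^+=\frac{z-x^+}\gamma.$$
Let $\bar s_i=\nabla g_i(\bar x)$ and $a=\gamma^2+\gamma/(2B)$. Square the identity
$$x^+-\bar x+\gamma(s_j^+-\bar s_j)=x-\bar x+\gamma\Big(s_j-\bar s_j-\frac1m\sum_is_i\Big).$$
The last bracket has mean zero. On the left, use
$$2\langle x^+-\bar x,s_j^+-\bar s_j\rangle\ge\mu\|x^+-\bar x\|^2+\frac1{2B}\|s_j^+-\bar s_j\|^2.$$
This yields
$$(1+\gamma\mu)\mathbb E\|x^+-\bar x\|^2+a\,\mathbb E\|s_j^+-\bar s_j\|^2\le\|x-\bar x\|^2+\frac{\gamma^2}m\sum_i\|s_i-\bar s_i\|^2.$$
Hence $U=(1+\gamma\mu)\|x-\bar x\|^2+a\sum_i\|s_i-\bar s_i\|^2$ satisfies $\mathbb EU^+\le(1-\rho)U$, where
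$$\rho^{-1}=\max\{1+(\gamma\mu)^{-1},\ m(1+2\gamma B)\}=O(\sqrt m\,GR/\varepsilon).$$

An error of norm $\zeta$ in $x^+$ changes $\sqrt{U^+}$ by at most $\zeta\sqrt{1+\gamma\mu+a/\gamma^2}\le4\zeta$. By Minkowski's inequality, after $k$ inexact steps,
$$\sqrt{\mathbb EU_k}\le(1-\rho)^{k/2}\sqrt{U_0}+8\zeta/\rho.$$
Since $\|\nabla g_i(x_0)\|\le2G$, the ratio $U_0/R^2$ is bounded by a polynomial in $GR/\varepsilon$. Thus $\zeta=\rho\varepsilon/(16G)$ and $k=O(\rho^{-1}\ln(GR/\varepsilon))$ make the expectation of (20) at most $3\varepsilon$.

It remains to compute $x^+$ from models. Eliminating $x$ in its definition shows that $x^+$ is a known convex combination of a known point $z'$ and
$$p_*=\arg\min_{p\in Q}\Big\{f_j(p)+\frac{B'}2\|p-z'\|^2\Big\},\qquad\frac1{B'}=\frac1B+\frac1{\mu+1/\gamma}\le\frac1{8L}.$$
Given $p\in Q$, let $p^+$ solve the same problem with $f_j$ replaced by its model at $p$. Adding the strong convexity inequalities for the two problems gives
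$$B'\|p^+-p_*\|^2\le\frac L2\|p^+-p\|^2.$$
Therefore $\|p^+-p_*\|\le\frac13\|p-p_*\|$, and $O(\ln(GR/\varepsilon))$ oracle calls give the accuracy $\zeta$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. ∎
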